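\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newcommand{\bi}{\leftrightarrow}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\tf}{\tau_{\mathrm{fin}}}
\numberwithin{equation}{section}

\title[Identification by Appending Few Variables]{Identifying Linear Structural Equation Models by Appending Few Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ancestor decomposition establishes identifiability of a linear structural equation model by deleting vertices from its mixed graph. We ask the reverse question. How many vertices must be appended to an acyclic mixed graph $G$ on $n$ vertices, keeping $G$ ancestral, for the model to become identifiable? We define a number $\nu(G)$ by a rank condition and prove that at least $\nu(G)$ vertices are needed. We also prove that $2\nu(G)$ vertices suffice to leave finitely many solutions, and that $\lceil\log_2 n\rceil$ more give rational identifiability. The construction takes randomized polynomial time, and approximation within any factor below $2$ is NP-hard. In particular, one fixed system of $\lceil\log_2 n\rceil$ variables removes all spurious solutions from every generically finite-to-one model with a given causal order. No fixed system of fewer than $\log_2(n-4)$ variables does so.
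\end{abstract}

\maketitle

\section{Introduction}

A linear structural equation model describes a random vector $X=(X_1,\dots,X_n)^T$ through the equations
\[
X=\lambda_0+\Lambda^TX+\epsilon,
\]
where $\epsilon$ is a centered Gaussian vector with covariance matrix $\Omega$. The covariance matrix of $X$ is then
\begin{equation}\label{eq:sigma}
\Sigma=(I-\Lambda)^{-T}\Omega(I-\Lambda)^{-1}.
\end{equation}
A mixed graph $G$ specifies which entries of $\Lambda$ and $\Omega$ may be nonzero. For generic parameters, the matrix $\Sigma$ may determine $(\Lambda,\Omega)$ uniquely, up to finitely many possibilities, or only up to an infinite set.

Much work has gone into recognizing the first case. The half-trek criterion (HTC) of \citet{fdd} is a sufficient condition that can be checked in polynomial time. \citet{dw} strengthened it by restricting to ancestral subsets of vertices before applying the decomposition of \citet{tian}. Later criteria include those of \citet{chen}, \citet{weihs} and \citet{kumor}. General algebraic procedures are given by \citet{dorfler} and \citet{hms}.

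The method of Drton and Weihs rests on the fact that a coefficient identified in an ancestral subgraph is identified in the whole graph. The converse fails, because the deleted vertices can carry information about the remaining ones. We ask how many such vertices it takes to supply all the missing information. In statistical terms, a model is not identifiable and we wish to repair it by observing as few further variables as possible, without changing any of its equations. One instrument per variable always works, but it is usually far more than is needed.

Let $\tau(G)$ be the least number of appended vertices that yields a rationally identifiable graph, and let $\tf(G)$ be the least number that yields a generically finite-to-one graph. We prove that every acyclic mixed graph satisfies
\begin{equation}\label{eq:main}
\nu(G)\le\tf(G)\le2\nu(G),\qquad \tf(G)\le\tau(G)\le\tf(G)+\lceil\log_2n\rceil,
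\end{equation}
where $\nu(G)$ is computed by linear algebra from the Jacobian of \eqref{eq:sigma}. The resulting graphs can lie well beyond the reach of the HTC. There are graphs with $\tau(G)=1$ to which about $\sqrt{n/2}$ vertices must be appended before the HTC applies, with or without ancestor decomposition.

Section \ref{sec:pre} fixes notation and reviews related work. Section \ref{sec:main} proves \eqref{eq:main}, gives the algorithm, and shows in what sense the factor $2$ and the logarithm are optimal. Section \ref{sec:random} shows that $O(\nu(G)+\log n)$ randomly attached vertices also suffice. Section \ref{sec:conclusion} states what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{Mixed Graphs and Their Fibers}

Let $G=(V,D,B)$ be an acyclic mixed graph with directed edges $D$ and bidirected edges $B$. We take $V=[n]$, numbered so that $u\to v$ implies $u<v$. We write $pa(v)$ for the parents of $v$ and $sib(v)$ for its siblings, the vertices $u$ with $u\bi v$. Let $\R^D$ and $\CC^D$ be the spaces of matrices supported on $D$. A \emph{parameter} $\theta=(\Lambda,\Omega)$ consists of $\Lambda\in\R^D$ and a positive definite $\Omega$ whose off-diagonal entries are supported on $B$. It is \emph{generic} if its free entries are algebraically independent over $\Q$.

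The graph is \emph{generically identifiable} if a generic parameter is the only one with its covariance matrix, and \emph{generically finite-to-one} if it is one of finitely many. It is \emph{rationally identifiable} if $\theta$ is a rational function of $\Sigma$.

Fix $\theta$ and put $T=(I-\Lambda)^{-1}$. Any competing coefficient matrix $\Lambda'$ can be written as
\[
I-\Lambda'=(I-\Lambda)(I+A),\qquad A=T(\Lambda-\Lambda'),
\]
where $A$ is strictly upper triangular. It reproduces $\Sigma$ exactly when it is paired with $\Omega'=(I+A)^T\Omega(I+A)$. We may therefore identify the complex fiber through $\theta$ with
\[
\cF_G=\{A\in T\CC^D:\ [(I+A)^T\Omega(I+A)]_{vw}=0\text{ for all distinct non-siblings }v,w\}.
\]
The true parameter corresponds to $A=0$. Every real point of $\cF_G$ gives a valid parameter, since $\Omega'$ is then positive definite. Dropping the quadratic terms identifies the kernel of the Jacobian of \eqref{eq:sigma} with
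\[
Z_G=\{A\in T\R^D:\ [A^T\Omega+\Omega A]_{vw}=0\text{ for all distinct non-siblings }v,w\}.
\]

For generic $\theta$, consider the fields $K=\Q(\Sigma)\subset L=\Q(\theta)$. We use two standard facts about polynomial maps.
\begin{enumerate}[(F1)]
\item $G$ is generically finite-to-one if and only if $Z_G=0$ at generic $\theta$, and this holds if and only if $L/K$ is finite. It suffices that $Z_G=0$ at one point $(\Lambda,\Omega)$, where $\Omega$ need not be positive definite.
\item In that case, the points of the complex fiber are the images of $\theta$ under the $d=[L:K]$ embeddings $L\to\CC$ that fix $K$. The graph is rationally identifiable if and only if $d=1$.
\end{enumerate}
We call $d$ the \emph{degree} of $G$.

\subsection{Prior Work}

The description of fibers by missing bidirected edges, its linearization and the degree are all used by \citet{fdd}. We need only the following part of their criterion. If a graph is HTC-identifiable, then each vertex $v$ has a set $Y_v$ of $|pa(v)|$ vertices disjoint from $\{v\}\cup sib(v)$. Moreover, there is a total order in which $y$ precedes $v$ whenever $y\in Y_v$ can be reached from $v$ by a half-trek, such as $v\bi p\to y$.

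The identification methods cited in the introduction take the graph as given. \citet{leung} add sinks and sources to graphs with one latent variable, but they do so in order to preserve finite identifiability. We know of no earlier bounds on $\tau$ or $\tf$ beyond the obvious ones.

The closest work concerns the design of interventions. Logarithmically many experiments suffice for causal discovery \citep{egs,heh}, and our use of binary expansions to separate pairs of vertices is borrowed from that literature. A single experiment there randomizes many variables and reveals the effects of each one separately. An appended variable supplies only one new row of $\Sigma$, and $n-1$ of them can be necessary. \citet{akbari} prove that minimum-cost intervention design is NP-hard in nonparametric models.

Theorem \ref{thm:fiber} uses the principle that new generic parameters cannot accidentally agree with one of finitely many old solutions. This principle also underlies results on global rigidity \citep{tanigawa} and on repeated experiments for differential equations \citep{opps}.

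\section{Ancestral Extension}\label{sec:main}

\begin{defn}
An \emph{extension} of $G$ is an acyclic mixed graph $H$ in which $V$ is ancestral and induces $G$. Thus no new vertex is a parent of an old one. For a new vertex $w$, put $N(w)=V\setminus sib(w)$. We define $\tau(G)$ and $\tf(G)$ as the least numbers of new vertices in an extension that is, respectively, rationally identifiable and generically finite-to-one.

For $N_1,\dots,N_k\subset V$, the extension $G(N_1,\dots,N_k)$ has new vertices $w_1,\dots,w_k$ that have no parents, are siblings of each other, and satisfy $N(w_i)=N_i$. We call these vertices \emph{instruments}.
\end{defn}

The corresponding number for generic identifiability lies between $\tf(G)$ and $\tau(G)$, so \eqref{eq:main} bounds it as well.

\begin{defn}
Let $\theta$ be generic. Then $\nu(G)$ is the least $k$ for which some $C\in\R^{k\times n}$ satisfies $CA\ne0$ for all nonzero $A\in Z_G$.
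\end{defn}

This is a rank condition on a matrix of polynomials over $\Q$ in $\theta$ and $C$. It therefore does not depend on the generic $\theta$, and $C$ may be taken generic too. To interpret it, suppose that we could shift the mean of $\epsilon$ by a known vector $c$. A competitor $A$ predicts the resulting shift of $X$ correctly if and only if $c^TA=0$. So $\nu(G)$ counts the ideal experiments of this kind that are needed to remove the kernel. An appended vertex yields only some of the equations $c^TA=0$, as the next lemma shows.

\begin{lem}\label{lem:pad}
Let $H$ be an extension of $G$, and fix a parameter of $H$. For a new vertex $w$, let $g_w=(\omega_{uw})_{u\in V}$, which vanishes on $N(w)$. For an $n\times n$ matrix $A$, let $\hat A$ be $A$ padded with zeros. Then $\hat A\in\cF_H$ if and only if $A\in\cF_G$ and
\begin{equation}\label{eq:star}
g_w^TA_{\cdot v}=0\qquad\text{for all new $w$ and all }v\in N(w).
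\end{equation}
The same holds with $Z$ in place of $\cF$. If the new vertices have no parents, then every element of $\cF_H$ and of $Z_H$ has the form $\hat A$.
\end{lem}

\begin{proof}
Since $V$ is ancestral, $(I-\Lambda_H)\hat A$ is $(I-\Lambda)A$ padded with zeros. So the support conditions on $A$ and $\hat A$ agree. In both $\cF_H$ and $Z_H$, the equations for two old vertices are those of $G$. The equations for two new vertices hold trivially, and the mixed ones are \eqref{eq:star}. If the new vertices have no parents, then all directed edges lie within $V$, which gives the last claim.
\end{proof}

\begin{exmp}
The instruments with $N_u=V\setminus\{u\}$, $u<n$, force every row of $A$ to vanish. Hence $\tau(G)\le n-1$. If $G$ has all directed and bidirected edges, then $Z_G$ contains all strictly upper triangular matrices and $\nu(G)=n-1$.
\end{exmp}

\subsection{Reaching Finitely Many Solutions}

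Equation \eqref{eq:star} displays the difficulty in choosing instruments. A vertex receives an equation only if it lies in $N(w)$, and it contributes to the equations of other vertices only if it does not. Nevertheless, two instruments can always replace one ideal experiment.

\begin{thm}\label{thm:fin}
Every acyclic mixed graph satisfies $\nu(G)\le\tf(G)\le2\nu(G)$. In an extension with fewer than $\nu(G)$ new vertices, the coefficients of $G$ itself take infinitely many values on a generic fiber.
\end{thm}

\begin{proof}
Let $H$ have fewer than $\nu(G)$ new vertices, and take a generic parameter. Let $C$ have the rows $g_w^T$. There is a nonzero $A\in Z_G$ with $CA=0$, and $\hat A\in Z_H$ by Lemma \ref{lem:pad}. By the constant rank theorem, $\hat A$ is tangent to a curve in the real fiber. The coefficients of $G$ vary along this curve.

For the upper bound, let $C=(c_{iu})$ have $k=\nu(G)$ rows and annihilate no nonzero element of $Z_G$. The functionals
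\[
\ell_{iv}(A)=(CA)_{iv}=\sum_{u<v}c_{iu}A_{uv}
\]
span the dual space of $Z_G$. Choose a basis $\{\ell_{iv}:(i,v)\in J\}$ among them.

We assign signs $s_i(v)\in\{+,-\}$, treating the pairs $(i,v)$ one at a time in order of increasing $v$. If $(i,v)\notin J$, the sign is arbitrary. Suppose that $(i,v)\in J$. The signs $s_i(u)$ with $u<v$ are already fixed, so we can write
\[
\ell_{iv}=\ell_{iv}^++\ell_{iv}^-,\qquad
\ell_{iv}^{\sigma}(A)=\sum_{u<v,\ s_i(u)=\sigma}c_{iu}A_{uv}.
\]
At least one summand $\ell_{iv}^\sigma$ lies outside the span of the other members of the current basis. Replace $\ell_{iv}$ by this summand, which gives a basis again, and set $s_i(v)=-\sigma$.

When all signs are assigned, define for each $i$ and $\sigma$
\[
N_i^\sigma=\{v:s_i(v)=-\sigma\}.
\]
Let $g_i^\sigma$ be row $i$ of $C$ with its entries in $N_i^\sigma$ set to zero. This is an admissible covariance vector for an instrument with set $N_i^\sigma$. Each member of the final basis has the form $A\mapsto(g_i^\sigma)^TA_{\cdot v}$ with $v\in N_i^\sigma$. Hence no nonzero $A\in Z_G$ satisfies \eqref{eq:star} for these $2k$ instruments. By Lemma \ref{lem:pad} and (F1), the extension is generically finite-to-one.
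\end{proof}

\subsection{Reaching One Solution}

Once the fiber is finite, an instrument becomes much more informative. Each equation in \eqref{eq:star} then forces all of its terms to vanish separately. Say that $N\subset V$ \emph{cuts} the ordered pair $(u,v)$ if $u\notin N$ and $v\in N$. Say that it cuts a matrix $A$ if it cuts some pair with $A_{uv}\ne0$.

\begin{thm}\label{thm:fiber}
Let $G$ be generically finite-to-one. At a generic parameter, the fiber of $G(N_1,\dots,N_k)$ consists of the $\hat A$ for which $A\in\cF_G$ is cut by none of the $N_i$. Moreover, $\tau(G)$ is the least number of sets that together cut every nonzero element of $\cF_G$.
\end{thm}

\begin{proof}
By (F2), the entries of any $A\in\cF_G$ are algebraic over $L$. For an instrument $w$, the numbers $\omega_{uw}$ with $u\notin N(w)$ are algebraically independent over $L$, and hence over its algebraic closure. So $\sum_{u\notin N(w)}\omega_{uw}A_{uv}=0$ holds only if every $A_{uv}$ in the sum is zero. The first claim now follows from Lemma \ref{lem:pad}.

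In an arbitrary extension, a matrix $A\in\cF_G$ that is cut by no $N(w)$ satisfies \eqref{eq:star} and so remains in the fiber. Together with (F2), this gives the second claim.
\end{proof}

\begin{cor}\label{cor:log}
Let $G$ be generically finite-to-one of degree $d$.
\begin{enumerate}[(i)]
\item If every directed edge is cut by one of $N_1,\dots,N_k$, then $G(N_1,\dots,N_k)$ is rationally identifiable. In particular, this holds for the $\lceil\log_2n\rceil$ \emph{binary sets}
\[
N_i=\{v:\text{the $i$th binary digit of $v-1$ is }1\}.
\]
\item If the longest directed path of $G$ has $h$ vertices, then
\[
\tau(G)\le\big\lceil\log_2\min\{h,\ 1+\log_2d\}\big\rceil.
\]
\end{enumerate}
\end{cor}

\begin{proof}
List the directed edges by increasing head and, for equal heads, by decreasing tail. Adjoin their coefficients to $K$ in this order. The resulting tower of fields ends at $L$, because $\Sigma$ and $\Lambda$ determine $\Omega$. Call an edge \emph{critical} if its coefficient enlarges the field. There are at most $\log_2d$ critical edges.

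Let $A=T(\Lambda-\Lambda')\in\cF_G$ be nonzero, and let $u\to v$ be the first edge on which $\Lambda$ and $\Lambda'$ differ. The corresponding embedding of $L$ fixes $K$ and all earlier coefficients but moves $\lambda_{uv}$, so this edge is critical. The last nonzero entry in column $v$ of $\Lambda-\Lambda'$ is in row $u$. Since $T$ is upper unitriangular, $A_{uv}=\lambda_{uv}-\lambda'_{uv}\ne0$. By Theorem \ref{thm:fiber}, it therefore suffices to cut all critical edges.

If $0\le a<b$ are integers, then the leading binary digit in which they differ is $0$ for $a$ and $1$ for $b$. So the binary sets cut every pair $u<v$, which proves (i). For (ii), replace $v-1$ by the number of edges in a longest path of critical edges ending at $v$. This label increases strictly along critical edges and is at most $\min\{h-1,\log_2d\}$.
\end{proof}

\begin{cor}
Every acyclic mixed graph satisfies $\tau(G)\le\tf(G)+\lceil\log_2n\rceil$.
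\end{cor}

\begin{proof}
Take a generically finite-to-one extension with $\tf(G)$ new vertices. By Lemma \ref{lem:pad}, no nonzero $A\in Z_G$ satisfies \eqref{eq:star} at a generic parameter. So instruments with the same sets $N(w)$ also give a generically finite-to-one graph. Its directed edges are those of $G$, and the binary sets of $V$ cut them all. Now apply Corollary \ref{cor:log}(i) to this graph.
\end{proof}

This completes the proof of \eqref{eq:main}. We next compare the bounds with what the HTC can certify.

\begin{exmp}\label{ex:Gm}
Let $G_m$ have sinks $v_i$, indexed by $i$ modulo $2m+1$. Each sink has its own $m$ parents $p_{i1},\dots,p_{im}$, and there are no other directed edges. All bidirected edges are present except those between two sinks. Thus $n=(2m+1)(m+1)$.

Set $\omega_{p_{is}v_j}=1$ if $j\equiv i+s$, and $\omega_{p_{is}v_j}=0$ otherwise. The equation of $Z_{G_m}$ for the pair $v_i,v_{i+s}$ then reads $A_{p_{is}v_i}=0$, so $G_m$ is generically finite-to-one. By Corollary \ref{cor:log}(i), a single instrument, with $N$ the set of sinks, makes it rationally identifiable.

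In contrast, an HTC-identifiable extension needs at least $m$ new vertices. To see this, let $v_i$ be the first old sink in the order required by the HTC. Its old non-siblings are the other sinks, and each is reached by a half-trek $v_i\bi p_{j1}\to v_j$. So all $m$ elements of $Y_{v_i}$ are new. Ancestor decomposition does not affect this argument, since the old vertices of any ancestral set lie in a single mixed component.
\end{exmp}

The binary sets do not depend on the edges of $G$. Among systems with this property they are essentially optimal.

\begin{prop}\label{prop:universal}
Suppose that $G(N_1,\dots,N_k)$ is generically identifiable for every generically finite-to-one graph $G$ with topological order $1,\dots,n$. Then $2^k\ge n-4$.
\end{prop}

\begin{proof}
We first compute the fiber of $G_1$, which is an instance of the missing cycles of \citet{zander}. Write $p_i=p_{i1}$ and $a_i=A_{p_iv_i}$. The three equations are
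\[
a_i\omega_{p_iv_j}+a_j\omega_{p_jv_i}+a_ia_j\omega_{p_ip_j}=0,\qquad i\ne j.
\]
If one $a_i$ is zero, then all are. Otherwise, division by $a_ia_j$ gives a linear system in the $1/a_i$. Its determinant is a nonzero binomial in the $\omega_{p_iv_j}$, and its right-hand sides $-\omega_{p_ip_j}$ are generic. It thus has one solution, which is real and has no zero coordinate. So the fiber has exactly one nonzero point, supported on the three pairs $(p_i,v_i)$.

Now let $2^k<n-4$. Applying the pigeonhole principle three times gives disjoint pairs $p_i<v_i$ whose two members belong to the same sets $N_j$. Place $G_1$ on these six vertices and leave all other vertices isolated. This graph is generically finite-to-one, and no $N_j$ cuts its second real solution. By Theorem \ref{thm:fiber}, the extension is not generically identifiable.
\end{proof}

An instrument tailored to the graph can do better. Let $\Gamma$ be the Galois group of the normal closure $\tilde L$ of $L/K$. It acts transitively on the fiber. Let $\Gamma_0$ be the stabilizer of $\theta$, and call a subgroup \emph{minimal} if it is minimal among those that properly contain $\Gamma_0$.

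\begin{prop}\label{prop:one}
Let $G$ be generically finite-to-one. If $PQ=QP$ for all minimal subgroups $P$ and $Q$, then $\tau(G)\le1$. In particular, this holds if $\Gamma$ is abelian or acts primitively on the fiber.
\end{prop}

\begin{proof}
Let $b_v$ be column $v$ of $I-\Lambda$, and let $E_S$ be the $\tilde L$-span of the $b_v$ with $v\in S$. The group $\Gamma$ acts on vectors entrywise, and $\Gamma_0$ is the subgroup fixing every $b_v$. If $A$ is the fiber point given by $\gamma\in\Gamma$, then $\gamma b_v=b_v+\sum_uA_{uv}b_u$. So a set $N$ fails to cut $A$ exactly when $\gamma E_N=E_N$.

For a minimal subgroup $P$, let $t(P)$ be the largest $v$ such that $P$ moves $b_v$. Let $N$ be the set of all $t(P)$. By Theorem \ref{thm:fiber}, it suffices to show that the stabilizer of $E_N$ is $\Gamma_0$. If it is not, then it contains a minimal subgroup $P$.

Put $v=t(P)$, and let $Y$ be spanned by the differences of vectors in the orbit $Pb_v$. Then $0\ne Y\subset E_N\cap E_{[v-1]}$. Let $q$ be the least index such that some vector of $Y$ has a nonzero $b_q$-coordinate. We have $q<v$ and $q\in N$, so $q=t(Q)$ for some minimal subgroup $Q$.

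The group $Q$ fixes $b_r$ for all $r>q$. Hence $QPb_v=PQb_v=Pb_v$, and so $Q$ preserves $Y$. It therefore preserves
\[
Y+E_{\{q+1,\dots,n\}}=E_{\{q,\dots,n\}}.
\]
The only vector in this space whose $q$th entry is $1$ and whose later entries vanish is $b_q$. Thus $Q$ fixes $b_q$, contradicting $q=t(Q)$.
\end{proof}

\subsection{An Algorithm and Its Limits}

The proofs of Theorem \ref{thm:fin} and Corollary \ref{cor:log}(i) combine into Algorithm \ref{alg}, which never has to solve a polynomial system.

\begin{algorithm}[ht]
\caption{Construction of a rationally identifiable extension.}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} an acyclic mixed graph $G$ on $[n]$, in topological order.
\STATE Draw the free entries of $\Lambda$ and $\Omega$, and all entries of an $n\times n$ matrix $C$, independently and uniformly from $[n^3]$.
\STATE Compute $Z_G$ at $(\Lambda,\Omega)$.
\STATE Find the least $k\ge0$ such that the first $k$ rows of $C$ annihilate no nonzero element of $Z_G$. If there is none, return to line 2.
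\STATE Compute the $2k$ sets $N_i^\pm$ by the basis exchanges in the proof of Theorem \ref{thm:fin}.
\STATE \textbf{Output:} $G$ with instruments for these sets and for the binary sets.
\end{algorithmic}
\end{algorithm}

\begin{prop}
Algorithm \ref{alg} runs in expected polynomial time. Its first $2k$ instruments always give a generically finite-to-one graph, and its output is always rationally identifiable. With probability at least $1/2$ we have $k=\nu(G)$, and hence $2k\le2\tf(G)$.
\end{prop}

\begin{proof}
The exchange argument is valid at any point $(\Lambda,\Omega,C)$. Correctness thus follows from (F1) and Corollary \ref{cor:log}(i).

Write $A=T\Delta$ with $\Delta\in\R^D$. Line 4 tests whether a matrix with $|D|$ columns has full column rank, and the entries of this matrix are polynomials of degree at most $n$ in $(\Lambda,\Omega,C)$. For $k<\nu(G)$, the rank is deficient everywhere. For $k=\nu(G)$, some $|D|\times|D|$ minor is a nonzero polynomial of degree at most $n|D|\le n^3/2$. By the Schwartz--Zippel lemma, it vanishes at the random point with probability at most $1/2$. All steps are rational linear algebra on numbers of polynomial length.
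\end{proof}

The approximation ratio $2$ for $\tf$ cannot be lowered.

\begin{thm}\label{thm:hard}
Among graphs with $\nu(G)=1$, it is NP-hard to distinguish $\tf(G)=\tau(G)=1$ from $\tf(G)=\tau(G)=2$. Consequently, unless $\mathrm{NP}=\mathrm{RP}$, neither number can be approximated within a factor smaller than $2$ in randomized polynomial time.
\end{thm}

\begin{proof}
Take a nonempty 3-SAT formula in which each clause involves three distinct variables. For each variable $x$, create vertices $x$, $\bar x$ and $q_x=q_{\bar x}$. Create a vertex $y$ for each clause, and two further vertices $z_1,z_2$. The edges are as follows.
\begin{itemize}
\item For each literal $\ell$, include $q_\ell\to\ell$ and $q_\ell\bi\ell$.
\item For each literal $\ell$ in a clause $y$, include $\ell\to y$ and $q_\ell\to y$.
\item Make $z_1$, $z_2$ and the clauses siblings of all other vertices, except that a clause $y$ is not a sibling of $z_1$, of $z_2$, or of $\bar\ell$ for $\ell\in y$.
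\end{itemize}
The directed part is transitive, so $T\CC^D=\CC^D$. Write $a_\ell=A_{q_\ell\ell}$. Pairs of vertices that belong to different variables give trivial equations. The other equations of $\cF_G$ are
\begin{align}
a_x\omega_{q_x\bar x}+a_{\bar x}\omega_{q_xx}+a_xa_{\bar x}\omega_{q_xq_x}&=0,\label{eq:var}\\
\omega_{q_\ell\bar\ell}A_{q_\ell y}+a_{\bar\ell}\,\omega_{q_\ell y}+a_{\bar\ell}(\Omega A)_{q_\ell y}&=0\qquad(\ell\in y),\label{eq:lit}\\
(\Omega A)_{z_jy}&=0\qquad(j=1,2).\label{eq:z}
\end{align}
The equations of $Z_G$ are obtained by dropping the last terms of \eqref{eq:var} and \eqref{eq:lit}.

Suppose that the formula is satisfiable. Append an instrument $w$ whose set consists of the clauses and the false literals. Then \eqref{eq:star} gives $a_\ell=0$ for the false literals, and \eqref{eq:var} gives the same for the true ones. By \eqref{eq:lit}, column $y$ of $A$ is supported on the three literals of $y$. These three entries are annihilated by the rows $(\omega_{\ell z_1})_{\ell\in y}$, $(\omega_{\ell z_2})_{\ell\in y}$ and $(\omega_{\ell w})_{\ell\in y}$. The first two rows are generic, and the third is nonzero because $y$ contains a true literal. Hence $A=0$, and $\tau(G)\le1$.

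For an arbitrary formula, the same steps succeed with two instruments, one for the set of literals and one for the set of clauses. So $\tau(G)\le2$. They also succeed in $Z_G$ with the equations $c^TA=0$ for one generic $c$, so $\nu(G)\le1$. For each clause $y$, there is a nonzero $A^y\in Z_G$ supported on the three entries $(\ell,y)$ with $\ell\in y$, since only the two equations \eqref{eq:z} constrain such a matrix. Thus $\nu(G)=1$.

Finally, suppose that some extension by one vertex $w$ is generically finite-to-one, and put $N=N(w)$. By Lemma \ref{lem:pad}, no nonzero element of $Z_G$ satisfies \eqref{eq:star}. Applying this to $A^y$ shows that $y\in N$ and that some literal of $y$ lies outside $N$.

Assume that both $x$ and $\bar x$ lie outside $N$. Choose a nonzero solution $(a_x,a_{\bar x})$ of the linearized equation \eqref{eq:var}, and set all other $a_\ell$ to zero. The six entries of each column $y$ must then satisfy six linear equations, namely the linearized \eqref{eq:lit}, the equations \eqref{eq:z}, and \eqref{eq:star}. This square system is nonsingular, because a nonzero homogeneous solution would be an element of $Z_G$ satisfying \eqref{eq:star}. Solving it for every $y$ produces a nonzero element of $Z_G$ that satisfies \eqref{eq:star}, a contradiction.

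The literals outside $N$ can therefore be made true simultaneously, and this satisfies the formula.
\end{proof}

\section{Random Extensions}\label{sec:random}

One may have little control over how new variables are related to old ones. We now show that a random choice loses only a constant factor and a logarithmic term.

\begin{thm}\label{thm:random}
Let $N_1,\dots,N_k$ be independent uniformly random subsets of $V$, where
\[
k\ge8\nu(G)+\lceil96\ln n\rceil+\lceil11\ln n\rceil.
\]
Then $G(N_1,\dots,N_k)$ is rationally identifiable with probability at least $1-1/n$.
\end{thm}

The reason is that a random instrument is worth at least a quarter of an ideal experiment.

\begin{lem}\label{lem:quarter}
Let $Z$ be a space of strictly upper triangular matrices. Let $c$ be a vector of indeterminates, and let $\rho$ be the rank of $A\mapsto c^TA$ on $Z$. For a uniformly random $N\subset V$, obtain $g$ from $c$ by setting the entries in $N$ to zero. Then the expected rank of $A\mapsto(g^TA_{\cdot v})_{v\in N}$ is at least $\rho/4$.
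\end{lem}

\begin{proof}
Let $M(c)$ be the matrix of the first map, with rows indexed by $V$. It is linear in $c$. Choose a nonsingular $\rho\times\rho$ submatrix $M_0(c)$ and a monomial $\prod_uc_u^{e_u}$ of its determinant, so that $\sum_ue_u=\rho$. If $M_0(g)$ has corank $s$, then $\det(M_0(g)+tM_0(c-g))$ is divisible by $t^s$. Hence $s\le\sum_{u\in N}e_u$, and the expected rank of $M(g)$ is at least $\rho/2$.

Call $v$ a \emph{pivot} if row $v$ of $M(g)$ is not in the span of the earlier rows. The pivot rows form a basis of the row space. By triangularity, whether $v$ is a pivot depends only on $N\cap[v-1]$, and so it is independent of whether $v\in N$. The expected number of pivots in $N$ is therefore at least $\rho/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
Take all parameters and vectors to be jointly generic. Let $f(j,r)$ be the expected dimension of the space of $A\in Z_G$ that satisfy $c_i^TA=0$ for $j$ vectors $c_i$ and satisfy \eqref{eq:star} for $r$ random instruments. Applying Lemma \ref{lem:quarter} to this space gives
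\[
f(j,r+1)\le\tfrac34f(j,r)+\tfrac14f(j+1,r).
\]
By induction, $f(0,r)\le\mathbb{E}f(S,0)$, where $S$ is binomial with parameters $r$ and $1/4$. We always have $f(j,0)\le|D|\le n^2/2$, and $f(j,0)=0$ for $j\ge\nu(G)$.

For $r=8\nu(G)+\lceil96\ln n\rceil$, Chernoff's bound gives
\[
\Pr(S<\nu(G))\le e^{-r/32}\le n^{-3}.
\]
By Markov's inequality, the first $r$ instruments fail to give a generically finite-to-one graph with probability at most $1/(2n)$. The remaining sets leave a given directed edge uncut with probability at most $(3/4)^{11\ln n}\le n^{-3}$. A union bound and Corollary \ref{cor:log}(i) finish the proof.
\end{proof}

Both terms in Theorem \ref{thm:random} have the right order. The first is needed by Theorem \ref{thm:fin}. For the second, take $n/6$ disjoint copies of $G_1$, so that $\nu=0$. The spurious solution of each copy remains uncut with probability $(3/4)^{3k}$, independently across copies. For $k\le\ln n$, one of them remains uncut with probability tending to one.

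\section{Conclusion}\label{sec:conclusion}

The rank invariant $\nu(G)$ determines, within a factor of $2$, how many variables must be appended to a model to leave finitely many solutions (Theorem \ref{thm:fin}). Unless $\mathrm{NP}=\mathrm{RP}$, no efficient algorithm achieves a better ratio (Theorem \ref{thm:hard}). However many solutions remain, $\lceil\log_2n\rceil$ further variables single out the true one (Corollary \ref{cor:log}).

Two questions are left open. First, our graphs with $\tf=2\nu$ have $\nu=1$, and we do not know whether the ratio $\tf/\nu$ can stay near $2$ as $\nu$ grows. Second, we have shown that the logarithmic term is necessary only when the instruments are fixed in advance or drawn at random. We know of no generically finite-to-one graph that needs more than one tailored instrument. By Proposition \ref{prop:one}, such a graph would have a nonabelian and imprimitive Galois group.

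\begin{thebibliography}{99}

\bibitem[Akbari et al.(2022)]{akbari}
S. Akbari, J. Etesami and N. Kiyavash. Minimum cost intervention design for causal effect identification. In \emph{Proc. ICML}, 2022.

\bibitem[Chen(2016)]{chen}
B. Chen. Identification and overidentification of linear structural equation models. In \emph{Advances in Neural Information Processing Systems} 29, 2016.

\bibitem[D\"orfler et al.(2024)]{dorfler}
J. D\"orfler, B. van der Zander, M. Bl\"aser and M. Li\'skiewicz. On the complexity of identification in linear structural causal models. arXiv:2407.12528, 2024.

\bibitem[Drton and Weihs(2016)]{dw}
M. Drton and L. Weihs. Generic identifiability of linear structural equation models by ancestor decomposition. \emph{Scand. J. Stat.} 43, 2016. arXiv:1504.02992.

\bibitem[Eberhardt et al.(2005)]{egs}
F. Eberhardt, C. Glymour and R. Scheines. On the number of experiments sufficient and in the worst case necessary to identify all causal relations among $N$ variables. In \emph{Proc. UAI}, 2005.

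\bibitem[Foygel et al.(2012)]{fdd}
R. Foygel, J. Draisma and M. Drton. Half-trek criterion for generic identifiability of linear structural equation models. \emph{Ann. Statist.} 40, 1682--1713, 2012.

\bibitem[Hollering et al.(2026)]{hms}
B. Hollering, P. Misra and N. Sturma. Efficient symbolic computations for identifying causal effects. arXiv:2604.20516, 2026.

\bibitem[Hyttinen et al.(2013)]{heh}
A. Hyttinen, F. Eberhardt and P. O. Hoyer. Experiment selection for causal discovery. \emph{J. Mach. Learn. Res.} 14, 2013.

\bibitem[Kumor et al.(2020)]{kumor}
D. Kumor, C. Cinelli and E. Bareinboim. Efficient identification in linear structural causal models with auxiliary cutsets. In \emph{Proc. ICML}, 2020.

\bibitem[Leung et al.(2016)]{leung}
D. Leung, M. Drton and H. Hara. Identifiability of directed Gaussian graphical models with one latent source. \emph{Electron. J. Stat.} 10, 2016.

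\bibitem[Ovchinnikov et al.(2022)]{opps}
A. Ovchinnikov, A. Pillay, G. Pogudin and T. Scanlon. Multi-experiment parameter identifiability of ODEs and model theory. \emph{SIAM J. Appl. Algebra Geom.} 6, 2022.

\bibitem[Tanigawa(2015)]{tanigawa}
S. Tanigawa. Sufficient conditions for the global rigidity of graphs. \emph{J. Combin. Theory Ser. B} 113, 2015.

\bibitem[Tian(2005)]{tian}
J. Tian. Identifying direct causal effects in linear models. In \emph{Proc. AAAI}, 2005.

\bibitem[van der Zander et al.(2022)]{zander}
B. van der Zander, M. Wien\"obst, M. Bl\"aser and M. Li\'skiewicz. Identification in tree-shaped linear structural causal models. In \emph{Proc. AISTATS}, 2022.

\bibitem[Weihs et al.(2018)]{weihs}
L. Weihs, B. Robinson, E. Dufresne, J. Kenkel, K. Kubjas, R. McGee II, N. Nguyen, E. Robeva and M. Drton. Determinantal generalizations of instrumental variables. \emph{J. Causal Inference} 6, 2018.

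\end{thebibliography}
\end{document}
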